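# Moment Bounds in High Dimension: A Dichotomy and Hardness Near the Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study tight bounds on $P(X\in S)$ when all moments of order at most $k$ of a random vector $X\in K^n$ are given. Here $k$ is fixed, and $K\subseteq\mathbb R$ is closed and satisfies a mild rationality condition. If $S$ depends on a fixed number of coordinates, discarding the other coordinates gives a low-dimensional *marginal bound*. This bound is tight when $k=1$, and when $K=\mathbb R$ and $k\le3$. We show that in every other case it is NP-hard to decide whether the discarded moments determine $P(X\in S)$ exactly or leave almost the whole marginal interval open. This holds for every fixed rational marginal moment vector in the relative interior of the moment set, and every fixed closed event in which rational points are dense and whose marginal interval is not a point.

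On $\mathbb R^n$ with $k\ge4$, hardness persists when $X$ is isotropic and its moments in every direction are arbitrarily close to those of a standard normal variable. We also show, for $k\ge 4$, isotropic $X$ and a half-space at rational distance $d>0$, that it is NP-hard to distinguish a tight bound of $0$ from one arbitrarily close to the Chebyshev bound $1/(1+d^2)$. The latter gap survives, up to an arbitrarily small loss, when the moments are known only to a sufficiently small constant precision.

## 1 Introduction.

Inequalities of Chebyshev type turn information about moments into information about probabilities. If $X\in\mathbb R^n$ has mean $M$ and covariance $\Gamma\succ0$, and $S$ is convex, the best possible inequality is

$$P(X\in S)\le\frac1{1+d^2},\qquad d^2=\inf_{x\in S}(x-M)'\Gamma^{-1}(x-M).\tag{1}$$

It goes back to Marshall and Olkin [17], and is Theorem 5 of Bertsimas and Popescu [2]. Higher moments, or a restricted domain, can make the best bound much smaller, but they also make it hard to compute exactly. This leaves three questions.

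1. *Can the best bound be approximated efficiently? Can an efficient method at least be guaranteed to improve on (1) when a large improvement exists?*
2. *For which orders and domains does the difficulty arise?*
3. *Does it disappear when the moments are well conditioned, or close to Gaussian?*

We first fix the terminology.

**Definition 1** *For $\Omega\subseteq\mathbb R^n$, let $\mathcal M(n,k,\Omega)$ be the set of vectors of moments of order at most $k$ of probability laws on $\Omega$. A law on $\Omega$ with moment vector $\tau$ is called $\tau$-feasible. For a Borel set $S$, let $Z^+(\tau,S)$ and $Z^-(\tau,S)$ be the supremum and the infimum of $P(X\in S)$ over these laws.*

The $(n,k,\Omega)$-bound problem of [2] asks for these two numbers. All our inputs $\tau$ are feasible, so no difficulty comes from testing feasibility. We consider product domains $\Omega=K^n$.

**Definition 2** *A closed set $K\subseteq\mathbb R$ with at least two points is admissible if its rational points are dense in it and the finite endpoints of the components of $\mathbb R\setminus K$ are rational. For admissible $K$, the pair $(K,k)$ is easy if $k=1$, or if $K=\mathbb R$ and $k\le3$. Otherwise it is hard.*

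Examples of admissible sets are $\mathbb R$, $\mathbb R_+$, $[0,1]$, $\mathbb Z$ and $\{0,1\}$.

The duality approach to moment inequalities was developed by Isii [12]. Bertsimas and Popescu [2] used it to obtain polynomial algorithms for $k=1$ and for $(n,2,\mathbb R^n)$, for suitable unions of convex sets. They asserted NP-hardness for $(n,2,\mathbb R^n_+)$ and for $(n,k,\mathbb R^n)$ with $k\ge3$. The journal version [3] states the latter result for $k\ge4$. These results come from the dual separation problem and give no constant gap of approximation. Vandenberghe, Boyd and Comanor [22] solved the second-order problem for sets given by quadratic inequalities, and Lasserre [16] gave semidefinite relaxations for general orders.

Feasibility of second moments is NP-hard on $\{0,1\}^n$ (Pitowsky [19]), and so is the corresponding conic problem on $\mathbb R^n_+$ (Dickinson and Gijben [7]). Recently Kaski, Mannila and Mohapatra [13] proved that the optimal bounds on the probability of a union are NP-hard to compute from feasible intersection probabilities of order at most two.

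Our proofs borrow from cryptography. A reduction has to write down *every* moment of order at most $k$ without knowing a satisfying assignment. Encodings whose small parts can be simulated without the assignment come from Kilian [14], Dwork et al. [8], Kilian, Petrank and Tardos [15], and Ishai, Sahai and Wagner [11]. Lemma 2 is a version of this idea. Broadbent and Grilo [5] used such encodings to prove hardness of the consistency of quantum marginals. The device of adding an alternative that can always be satisfied is due to Feige, Lapidot and Shamir [9]. The relation between matching moments and secret sharing is studied by Bogdanov et al. [4].

Our results are the following.

1. We classify all admissible product domains. For easy pairs, an event on the first $r$ coordinates has the same tight bounds as in dimension $r$ (Theorem 2). For hard pairs, it is NP-hard to distinguish the case in which the tight interval is a single point from the case in which it is almost the whole $r$-dimensional interval (Theorem 3). This holds for *every* fixed rational, relatively interior marginal moment vector, and every fixed closed event with dense rational points and a nondegenerate interval. The gap is therefore the largest possible.

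2. On $\mathbb R^n$ with $k\ge4$, the added coordinates can be made isotropic and almost Gaussian in every direction (Theorem 5). The hard instances thus need not be degenerate, and they need not resemble Boolean vectors in any projection.

3. We determine the status of (1). It remains tight when third moments are given (Theorem 1). For each fixed $k\ge4$, no polynomial algorithm can be guaranteed to improve on it by a constant unless $\mathrm P=\mathrm{NP}$, even for a half-space whose true bound is zero. An approximate form of this statement holds for interior moment vectors given to constant precision (Corollary 1).

Section 2 introduces the marginal bound, and Section 3 treats the easy pairs. Section 4 proves the hardness theorem, and Section 5 proves its near-Gaussian form. Section 6 contains applications, and Section 7 closes with the limits of the results.

## 2 The Marginal Bound.

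Fix $r$, and write $Y=(X_1,\dots,X_r)$. We say that $\tau\in\mathcal M(n,k,K^n)$ *extends* $\sigma\in\mathcal M(r,k,K^r)$ if the moments of $Y$ listed in $\tau$ are $\sigma$. For $T\subseteq K^r$ and $S=T\times K^{n-r}$, we then have

$$Z^-(\sigma,T)\le Z^-(\tau,S)\le Z^+(\tau,S)\le Z^+(\sigma,T).\tag{2}$$

We call the outer terms the **marginal bounds**.

We use Richter's theorem [21]: for any probability law and any $p$ integrable functions, some law with at most $p+1$ atoms gives these functions the same expectations. In particular, for fixed $r$ and $k$, and fixed semialgebraic $K$ and $T$ defined over $\mathbb Q$, the marginal bounds are described by a fixed first-order formula. They can therefore be approximated in polynomial time.

Call a law *rational* if it has finitely many atoms, and its atoms and weights are rational.

**Lemma 1** *Let $K$ be admissible, and let $\sigma$ be a rational point in the relative interior of $\mathcal M(r,k,K^r)$. Let $T\subseteq K^r$ be a closed set in which rational points are dense. For each $\epsilon>0$ there are rational $\sigma$-feasible laws $\nu^+,\nu^-$ with*

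$$\nu^+(T)\ge Z^+(\sigma,T)-\epsilon,\qquad \nu^-(T)\le Z^-(\sigma,T)+\epsilon,$$

*each of which is the only $\sigma$-feasible law on its support.*

**Proof:** Let $\mathcal M_{\mathbb Q}$ be the set of moment vectors of laws with finitely many atoms, all in $K^r\cap\mathbb Q^r$. It is convex and dense in $\mathcal M(r,k,K^r)$, so the two sets have the same relative interior.

Take a finitely supported $\sigma$-feasible law that is within $\epsilon/2$ of the required extremum. Move its atoms slightly to rational points without changing their membership in $T$. This is possible because $K^r\setminus T$ is relatively open. Let $\sigma'$ be the new moment vector, and put $\lambda=\min(\epsilon,1)/2$. If the displacement is small enough, then

$$\sigma''=\sigma+\frac{1-\lambda}{\lambda}(\sigma-\sigma')\in\mathcal M_{\mathbb Q}.$$

Since $\sigma=(1-\lambda)\sigma'+\lambda\sigma''$, mixing gives a $\sigma$-feasible law with finitely many rational atoms that is within $\epsilon$ of the extremum.

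The $\sigma$-feasible weights on these atoms form a rational polytope. Choose a vertex that optimizes the mass of $T$. Its weights are rational, and the constraint columns belonging to its support are linearly independent. This gives uniqueness. ∎

## 3 The Cases in Which the Marginal Bound Is Tight.

We begin with third moments. The argument is the familiar one of sending a small mass to infinity.

**Theorem 1** *Let $\tau\in\mathcal M(n,3,\mathbb R^n)$, and let $\tau_2$ be its part of order at most two. Then $Z^\pm(\tau,S)=Z^\pm(\tau_2,S)$ for every Borel set $S$. In particular, (1) remains tight when third moments are given.*

**Proof:** All laws with mean $M$ and covariance $\Gamma$ live on $M+\operatorname{range}\Gamma$. Working in this subspace, we may assume $\Gamma\succ0$.

Every real symmetric tensor of order three has the form $\sum_{i=1}^p v_i^{\otimes3}$. If $\nu$ is finitely supported, then as $H\to\infty$ the moments of

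$$(1-pH^{-3})\nu+H^{-3}\sum_{i=1}^p\delta_{Hv_i}$$

converge to those of $\nu$, except that this tensor is added to the third moments. Hence the closure of $\mathcal M(n,3,\mathbb R^n)$ contains the open set of all vectors with positive definite covariance. A convex set contains the interior of its closure, so all these vectors are feasible.

Now let $\nu$ be finitely supported and $\tau_2$-feasible, and let $0<\epsilon<1$. We can choose a $\tau_2$-feasible law $\rho$ with third moments such that $(1-\epsilon)\nu+\epsilon\rho$ is $\tau$-feasible. The probability of $S$ changes by at most $\epsilon$. Richter's theorem completes the proof. ∎

Thus the case $k=3$, listed as hard in [2], is no harder than $k=2$. In dual terms, a cubic polynomial that is nonnegative on $\mathbb R^n$ has no cubic terms.

**Theorem 2** *If $(K,k)$ is easy and $\tau\in\mathcal M(n,k,K^n)$ extends $\sigma$, then $Z^\pm(\tau,T\times K^{n-r})=Z^\pm(\sigma,T)$ for every Borel set $T\subseteq K^r$.*

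**Proof:** Let $Y$ be $\sigma$-feasible. For $k=1$, append an independent copy of the last $n-r$ coordinates of any $\tau$-feasible vector.

For $K=\mathbb R$ and $k=2$, partition $M$ and $\Gamma$ into blocks and append

$$M_2+\Gamma_{21}\Gamma_{11}^\dagger(Y-M_1)+G.$$

Here $G$ is an independent centered Gaussian vector with covariance $\Gamma_{22}-\Gamma_{21}\Gamma_{11}^\dagger\Gamma_{12}$. This is the projection property of Popescu [20]. The case $k=3$ follows by applying Theorem 1 in dimensions $n$ and $r$. ∎

## 4 The Complexity of Improving on the Marginal Bound.

In all other cases, both extremes permitted by (2) occur, and it is hard to tell them apart.

**Theorem 3** *Let $(K,k)$ be hard, and fix $r,\sigma,T$ as in Lemma 1. Put $z^\pm=Z^\pm(\sigma,T)$, and fix $\epsilon$ with $0<2\epsilon<z^+-z^-$. Given a rational $\tau\in\mathcal M(n,k,K^n)$ extending $\sigma$, and with $S=T\times K^{n-r}$, it is NP-hard to distinguish the following cases:*

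**(a)** $Z^-(\tau,S)\le z^-+\epsilon$ *and* $Z^+(\tau,S)\ge z^+-\epsilon$;

**(b)** $Z^-(\tau,S)=Z^+(\tau,S)\le z^-+\epsilon$.

*The same holds if (b) is replaced by $Z^-(\tau,S)=Z^+(\tau,S)\ge z^+-\epsilon$.*

The proof has three steps. We first encode a formula by linear equations in bits, in such a way that the moments reveal nothing about the satisfying assignment. We then represent bits by coordinates in $K$. Finally, we use these coordinates to impose a restriction on the support of $Y$ that is in force exactly when the formula is unsatisfiable.

### 4.1 An Encoding with Prescribed Moments.

Let $\Phi(y,w)$ be a formula in conjunctive normal form. We call $y$ the *visible* variables and $w$ the *hidden* variables.

**Lemma 2** *Fix $k$ and $q$, and suppose that each clause of $\Phi$ has between $1$ and $q$ literals. In polynomial time one can construct:*

- *a list of bits $u=(u_1,\dots,u_N)$ that includes $y$, with $N$ linear in the size of $\Phi$;*
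- *a decoding map $u\mapsto w(u)$;*
- *for each clause $C$, a system $\mathcal E_C$ of $O(1)$ linear equations in $O(1)$ bits, with coefficients in $\{0,\pm1\}$.*

*They have the following properties.*

**(a)** *If $u\in\{0,1\}^N$ solves $\mathcal E_C$, then $(y,w(u))$ satisfies $C$.*

**(b)** *For each $(y,w)$ satisfying $\Phi$, there is a random solution $U(y,w)\in\{0,1\}^N$ of all the systems, with visible part $y$. For each monomial $p$ of degree at most $k$, one can compute in polynomial time a rational polynomial $\hat p$ of degree at most $k$ such that*

$$E[p(U(y,w))]=\hat p(y)\quad\text{for all $(y,w)$ satisfying $\Phi$.}$$

**Proof:** Represent each hidden variable by $k+1$ bits, called its shares, and decode it as their sum modulo two. The shares and the visible variables are the *base bits*.

*The equations.* Fix a clause $C$, and repeat literals so that it has exactly $q$. Let $z_1,\dots,z_s$ be the base bits on which it depends, so that $s\le q(k+1)$. Identify $\mathbb F_2^q$ with the additive group of the field $F=\mathbb F_{2^q}$. The vector of truth values of the literals is affine over $\mathbb F_2$ in the base bits. It therefore equals $\sum_i f_i(z_i)$ for some maps $f_i:\{0,1\}\to F$. The clause is true exactly when

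$$v^0=(f_1(z_1),\dots,f_s(z_s))\in V:=\Big\{v\in F^s:\sum_iv_i\ne0\Big\}.$$

Let $\mathcal G$ be the group of maps $v\mapsto\lambda v+\rho$, where $\lambda\in F\setminus\{0\}$, $\rho\in F^s$ and $\sum_i\rho_i=0$. These maps act coordinate by coordinate, and they preserve $V$. For $v,v'\in V$, exactly one element of $\mathcal G$ sends $v$ to $v'$.

Introduce a table of cells $(j,i)$, for $1\le j\le k$ and $1\le i\le s$, each taking values in $\mathcal G\times F$. Introduce also a final cell taking values in $V$. The intended content of cell $(j,i)$ is $(g_j,v_i^{j-1})$ and that of the final cell is $v^k$, where $v^j=g_jv^{j-1}$. We require that:

- the cells in each row have the same first entry;
- the second entry of cell $(1,i)$ is $f_i(z_i)$;
- applying the $i$th coordinate map of the first entry of cell $(j,i)$ to its second entry gives the second entry of cell $(j+1,i)$ if $j<k$, and the $i$th coordinate of the final cell if $j=k$.

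Represent each cell by one indicator bit for each possible value, and require these indicators to sum to one. A base bit $z$ has indicators $1-z$ and $z$. Each requirement above equates a function of one cell with a function of another cell or base bit. For every possible value of these functions, equate the two corresponding sums of indicators. This defines $\mathcal E_C$.

In any binary solution, $g_k\cdots g_1v^0\in V$. Hence $v^0\in V$, which proves (a).

*The random solution.* Given $(y,w)$ satisfying $\Phi$, choose the shares uniformly subject to their sums. Choose all the elements $g_j$, for all clauses, independently and uniformly. Fill in the cells as intended.

A monomial $p$ of degree at most $k$ involves at most $k$ cells and base bits in total. Condition on the base bits. The tables of different clauses are then independent. Consider the cells of one table that occur in $p$.

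If the final cell does not occur, each occurring cell $(j,i)$ is a function of $z_i$ and $g_1,\dots,g_k$.

If the final cell occurs, then some row $j_0$ has no occurring cell. An occurring cell $(j,i)$ with $j<j_0$ is a function of $z_i$ and $g_1,\dots,g_{j_0-1}$. Since $v^{j_0-1}\in V$, the vector $v^{j_0}=g_{j_0}v^{j_0-1}$ is uniform on $V$ and independent of $g_1,\dots,g_{j_0-1}$. The later rows and the final cell are functions of $v^{j_0}$ and $g_{j_0+1},\dots,g_k$. They can therefore be generated without knowing any base bit.

In both cases, the joint law of the occurring cells is given by an explicit rule that reads at most one base bit per cell. So the conditional expectation of $p$ is an explicit function of at most $k$ base bits. Any $k$ shares are independent and uniform, whatever $(y,w)$ is. Averaging over them leaves a function of at most $k$ visible bits. Its multilinear extension is $\hat p$. Only a bounded number of bounded tables enter this computation. ∎

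### 4.2 Representing Bits in $K$.

**Definition 3** *A bit gadget for $(K,k)$ consists of polynomials $t,h$ in $b$ variables and laws $\mu_0,\mu_1$ on $K^b$ such that:*

**(a)** *$\deg t\le k/2$ and $\deg h\le k$;*

**(b)** *$h\ge0$ on $K^b$, and its sublevel sets in $K^b$ are compact;*

**(c)** *$t(x)$ is an integer whenever $x\in K^b$ and $h(x)=0$;*

**(d)** *for $u=0,1$, the law $\mu_u$ is concentrated on $\{h=0,\ t=u\}$ and has rational moments up to order $k$.*

**Lemma 3** *Every hard pair has a bit gadget.*

**Proof:** Take $b=2$. For distinct rational points $\alpha,\beta\in K$ to be chosen, put

$$t=\frac{x_1-\alpha}{\beta-\alpha},\qquad h=(x_1+x_2-\alpha-\beta)^2+h_0,\qquad \mu_0=\delta_{(\alpha,\beta)},\quad\mu_1=\delta_{(\beta,\alpha)}.$$

The following four cases are exhaustive.

| $K$ | $\alpha,\beta$ | $h_0$ |
|---|---|---|
| not an interval | endpoints of a bounded gap | $(x_1-\alpha)(x_1-\beta)$ |
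| compact interval | its endpoints | $(x_1-\alpha)(\beta-x_1)$ |
| half-line | its endpoint, and another point | $(x_1-\alpha)(x_2-\alpha)$ |
| $\mathbb R$, with $k\ge4$ | $0,1$ | $x_1^2(1-x_1)^2$ |

In each case $h_0\ge0$ on $K^2$, and $h$ has compact sublevel sets in $K^2$. Its zeros there are exactly $(\alpha,\beta)$ and $(\beta,\alpha)$. ∎

### 4.3 Imposing a Support Restriction through Moments.

**Theorem 4** *Fix a hard pair $(K,k)$ and a bit gadget for it. Fix finite sets $A\subseteq B\subseteq K^r\cap\mathbb Q^r$, and a rational law $\nu_0$ on $A$ with moment vector $\sigma$. From a 3CNF formula $\phi$ with $m\ge1$ clauses, one can compute in polynomial time a rational $\tau\in\mathcal M(n,k,K^n)$ extending $\sigma$, with $n=O(m)$, such that the following hold.*

**(a)** *If $\phi$ is satisfiable, the laws of $Y$ under $\tau$-feasible laws are exactly the $\sigma$-feasible laws on $B$.*

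**(b)** *If $\phi$ is unsatisfiable, they are exactly the $\sigma$-feasible laws on $A$.*

**(c)** *For all $\gamma,\epsilon>0$ there is $\eta>0$, independent of $\phi$, with the following property. Suppose that every assignment falsifies at least $\gamma m$ clauses. Then every $X\in K^n$ whose moments up to order $k$ differ entrywise from $\tau$ by at most $\eta$ satisfies $P(\operatorname{dist}(Y,A)\ge\epsilon)\le\epsilon$.*

**Proof:** Choose rationals $a_0$ and $\Delta>0$, and an integer $R$, such that all coordinates of all points of $B$ lie in $a_0+\Delta\{0,\dots,R\}$. For $y\in\{0,1\}^{r\times R}$, define the affine map $\Lambda$ by

$$\Lambda_j(y)=a_0+\Delta\sum_{l=1}^Ry_{jl},\qquad j=1,\dots,r.$$

Let $x\in B$, and let $y$ be uniform on $\Lambda^{-1}(x)$. A product of distinct bits, $c_j$ of them from row $j$, has expectation

$$\prod_{j=1}^r\frac{s_j(s_j-1)\cdots(s_j-c_j+1)}{R(R-1)\cdots(R-c_j+1)},\qquad s_j=\frac{x_j-a_0}{\Delta}.\tag{3}$$

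This is a polynomial in $x$ of degree $\sum_jc_j$.

For each clause $c$ of $\phi(w)$, let $\Phi_c(y,w)$ be a CNF formula of bounded size expressing

$$\Lambda(y)\in A\quad\text{or}\quad\big(\Lambda(y)\in B\text{ and $w$ satisfies $c$}\big).$$

Apply Lemma 2 to $\Phi=\bigwedge_c\Phi_c$. Let $\mathcal E_c$ be the union of the systems of the clauses of $\Phi_c$. Put $n=r+bN$, and write $X=(Y,X^1,\dots,X^N)$ with $X^a\in K^b$.

*The moment vector.* Let $\nu$ be a $\sigma$-feasible law on $B$. If $\nu$ is concentrated on $A$, let $w$ be arbitrary. Otherwise, suppose that $\phi$ is satisfiable, and let $w$ satisfy it. Construct $X$ as follows:

1. draw $Y$ from $\nu$;
2. draw $y$ uniformly from $\Lambda^{-1}(Y)$;
3. draw $U=U(y,w)$;
4. given $U$, draw the blocks $X^a$ independently from the laws $\mu_{U_a}$.

Consider a monomial in $X$ of degree at most $k$. The vector $Y=\Lambda(y)$ is affine in $U$, and each moment of $\mu_{U_a}$ is affine in $U_a$. Hence the conditional expectation of the monomial given $U$ is a polynomial in $U$ of degree at most $k$. By Lemma 2(b) and (3), its conditional expectation given $Y$ is a polynomial in $Y$ of degree at most $k$, which does not depend on $\nu$ or $w$. Its expectation is therefore determined by $\sigma$.

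All these constructions thus have the same rational moment vector $\tau$, and it is computable in polynomial time. The choice $\nu=\nu_0$ shows that $\tau$ is always feasible. We have also shown that every law listed in (a) or (b) occurs.

*No other law occurs.* Write $\mathbf t=(t(X^1),\dots,t(X^N))$. Call the following polynomials *tests*:

$$h(X^a),\qquad t(X^a)\big(t(X^a)-1\big),\qquad e(\mathbf t)^2,\qquad\|Y-\Lambda(\mathbf t)\|^2.\tag{4}$$

Here $e=0$ ranges over the equations of the systems $\mathcal E_c$, and $\Lambda$ is applied to the entries of $\mathbf t$ that represent $y$. Each test has degree at most $k$ and vanishes on the constructed vectors. So each has expectation zero under every $\tau$-feasible law.

The first tests force $h(X^a)=0$ almost surely, so $\mathbf t$ is integral. The second tests are then nonnegative, and they force $\mathbf t\in\{0,1\}^N$. The remaining tests force $\mathbf t$ to solve every $\mathcal E_c$, and force $Y=\Lambda(\mathbf t)$. By Lemma 2(a), almost surely $Y\in B$, and $w(\mathbf t)$ satisfies $\phi$ whenever $Y\notin A$. This proves (a) and (b).

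*Approximate moments.* For a clause $c$, let the *local vector* consist of $Y$ and the blocks of all bits that belong to $y$ or occur in $\mathcal E_c$. Its *local tests* are the tests (4) for these blocks, for the equations of $\mathcal E_c$, and for $Y$. Up to renaming, only finitely many local systems can occur, and their list does not depend on $\phi$.

Define rounded bits by $u_a=1$ if $t(X^a)\ge1/2$ and $u_a=0$ otherwise. Let $\mathcal N_c$ be the set of local vectors for which

- $|t(X^a)-u_a|<1/2$ for every local block;
- $u$ solves $\mathcal E_c$;
- $\|Y-\Lambda(u)\|<\epsilon$.

This set is relatively open. We claim that there is $\eta'>0$ such that $P(\mathcal N_c)\ge1-\gamma\epsilon$ whenever all local tests have expectation at most $\eta'$.

Otherwise there is a sequence of laws of one local type with $P(\mathcal N_c)<1-\gamma\epsilon$, for which the expectation of each local test has upper limit at most zero. The sequence is tight, by Definition 3(b) and the last test. All tests are continuous and bounded below on the domain, so in a weak subsequential limit they have expectation at most zero. By the argument for (a) and (b), this limit is concentrated on $\mathcal N_c$. As $\mathcal N_c$ is open, this contradicts the portmanteau theorem and proves the claim.

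The local tests have boundedly many coefficients, of bounded size. Hence a small enough $\eta$, independent of $\phi$, makes all their expectations at most $\eta'$.

Finally, suppose that $\operatorname{dist}(Y,A)\ge\epsilon$. If the local vector of $c$ lies in $\mathcal N_c$, then $\Lambda(u)\notin A$, and so $w(u)$ satisfies $c$. Thus at least $\gamma m$ local vectors lie outside their sets $\mathcal N_c$. The expected number of such local vectors is at most $\gamma\epsilon m$. Markov's inequality gives (c). ∎

**Proof of Theorem 3:** Take $\nu^\pm$ from Lemma 1 and a gadget from Lemma 3. Apply Theorem 4 with

$$\nu_0=\nu^-,\qquad A=\operatorname{supp}\nu^-,\qquad B=A\cup\operatorname{supp}\nu^+.$$

If $\phi$ is satisfiable, both $\nu^-$ and $\nu^+$ occur as the law of $Y$, which gives case (a). If it is not, only $\nu^-$ occurs, which gives case (b). For the last assertion, exchange $\nu^+$ and $\nu^-$. ∎

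**Remark:** Since $n=O(m)$, the exponential time hypothesis and the sparsification lemma [10] rule out algorithms running in time $2^{o(n)}$ for the problem in Theorem 3.

## 5 The Complexity of the $(n,k,\mathbb R^n)$-Bound Problem Near the Gaussian.

The vectors produced with Lemma 3 have singular covariance and two-valued coordinates. We now remove both features. Let $G$ be a standard Gaussian vector in $\mathbb R^{n-r}$, independent of $Y$. For the moments of $(Y,G)$, the marginal bounds are plainly tight. The hard instances can be placed arbitrarily close to these moments.

**Theorem 5** *Let $K=\mathbb R$, $k\ge4$ and $\delta>0$. The reduction in Theorem 4, and hence the one in Theorem 3, can be chosen so that every $\tau$-feasible $X$ also has the following properties.*

**(a)** *The last $n-r$ coordinates have mean zero and identity covariance, and are uncorrelated with $Y$.*

**(b)** *For every unit vector $\theta\in\mathbb R^n$ and every $j\le k$,*

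$$\big|E\langle\theta,X\rangle^j-E\langle\theta,(Y,G)\rangle^j\big|\le\delta.$$

We need a bit gadget that looks Gaussian in every direction. We store the bit in the rank of a random projection. Quadratic equations force this rank to be an integer, while a change of one in the rank has little effect on any linear form.

Let $L$ be a large even integer. A block is a pair $(W_+,W_-)$ of $L\times L$ matrices. Using Frobenius norms, put

$$h=\|W_+'W_++W_-'W_--2L\,I\|^2+\|W_+W_-'\|^2,\qquad t=\frac{\|W_+\|^2}{2L}-\frac L2.\tag{5}$$

Let $\mu_u$ be the law of

$$W_+=\sqrt{2L}\,O\,\Pi,\qquad W_-=\sqrt{2L}\,O'(I-\Pi).$$

In this formula $O$ and $O'$ denote two Haar orthogonal matrices, $\Pi$ is a uniformly random orthogonal projection of rank $L/2+u$, and the three are independent. Elsewhere a prime on a matrix denotes transposition.

We use the orthogonal Weingarten formula [6]. Odd moments of the entries of $O$ vanish, and for $L$ large in terms of $p$,

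$$E[O_{i_1j_1}\cdots O_{i_{2p}j_{2p}}]=\sum_{\pi,\rho}\delta_\pi(i)\,\delta_\rho(j)\,\mathrm{Wg}(\pi,\rho).\tag{6}$$

The sum is over pairings of $\{1,\dots,2p\}$, and $\delta_\pi(i)$ indicates that the indices paired by $\pi$ are equal. The matrix $\mathrm{Wg}$ is the inverse of $(L^{c(\pi,\rho)})$, where $c(\pi,\rho)$ is the number of components of $\pi\cup\rho$. The approximate normality of linear forms in $O$ is well known (see Meckes [18]). We derive the form that we need from (6).

**Lemma 4** *For $k\ge4$ and large even $L$, the data above form a bit gadget for $(\mathbb R,k)$. Let $\gamma_j$ be the $j$th standard normal moment. If $\|\Theta_+\|^2+\|\Theta_-\|^2=1$ and $\xi=\langle\Theta_+,W_+\rangle+\langle\Theta_-,W_-\rangle$, then under both $\mu_0$ and $\mu_1$,*

$$E\xi^j=\gamma_j+O(1/L),\qquad j\le k,\tag{7}$$

*with a constant depending only on $k$.*

**Proof:** The degrees of $h$ and $t$ are four and two. A bound on $h$ bounds the trace of $W_+'W_++W_-'W_-$, so the sublevel sets of $h$ are compact.

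Suppose that $h=0$, and put $Q_\pm=W_\pm'W_\pm/(2L)$. Then $Q_++Q_-=I$. Also $Q_+Q_-=0$, because $W_+W_-'=0$. So $Q_+$ is a projection, and $t=\operatorname{tr}Q_+-L/2$ is an integer.

Under $\mu_u$ we have $h=0$ and $t=u$. The sign of either matrix can be reversed without changing $\mu_u$, so every nonzero moment has even degree in each of them. The projection $\Pi$ is the conjugate of a fixed diagonal projection by a Haar matrix. Formula (6) therefore shows that the moments are rational. This verifies Definition 3.

Odd moments of $\xi$ vanish, so it remains to consider even $j$. We have $c(\pi,\pi)=p$, and $c(\pi,\rho)\le p-1$ for $\pi\ne\rho$. Hence $\mathrm{Wg}=L^{-p}(I+O(1/L))$. In the expansion of $E\langle\Theta,O\rangle^{2p}$ given by (6), the coefficient of $\mathrm{Wg}(\pi,\rho)$ is a product of traces of powers of $\Theta'\Theta$. It lies in $[0,\|\Theta\|^{2p}]$, and equals $\|\Theta\|^{2p}$ when $\pi=\rho$. There are $\gamma_{2p}$ pairings, so

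$$E\langle\Theta,\sqrt L\,O\rangle^{2p}=\big(\gamma_{2p}+O(1/L)\big)\|\Theta\|^{2p}.$$

Given $\Pi$, the two terms of $\xi$ are independent linear forms in Haar matrices. The binomial theorem then gives

$$E[\xi^{2p}\mid\Pi]=\gamma_{2p}v^p+O(1/L),\qquad v=2\|\Theta_+\Pi\|^2+2\|\Theta_-(I-\Pi)\|^2.$$

Expanding by rows shows that $v$ is a convex combination of variables $2\|\Pi x\|^2$ and $2\|(I-\Pi)x\|^2$, with fixed unit vectors $x$. Each of these is twice a beta variable with both parameters $L/4+O(1)$. It has mean $1+O(1/L)$ and variance $O(1/L)$. Consequently $0\le v\le2$ and $Ev=1+O(1/L)$, and Jensen's inequality gives $E(v-1)^2=O(1/L)$. Taylor's formula yields $Ev^p=1+O(1/L)$, which proves (7). ∎

**Proof of Theorem 5:** Apply Theorem 4 with this gadget. Both assertions concern only moments of order at most $k$. It therefore suffices to check them for the vector $X$ constructed from $\nu_0$.

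Condition on $U$. Then $Y$ is fixed, and the blocks are independent and centered. Write $\theta=(\theta_0,\theta_1,\dots,\theta_N)$ according to the blocks. By (7) and homogeneity, the conditional cumulants of $\langle\theta_a,X^a\rangle$ satisfy

$$\kappa_1=0,\qquad\kappa_2=\|\theta_a\|^2\big(1+O(1/L)\big),\qquad\kappa_j=O\big(\|\theta_a\|^j/L\big)\quad(3\le j\le k).$$

Cumulants add over independent summands, and $\sum_a\|\theta_a\|^j\le1$ for $j\ge2$. So the first $k$ conditional moments of $\sum_a\langle\theta_a,X^a\rangle$ are within $O(1/L)$ of those of a centered normal variable with variance $\sum_a\|\theta_a\|^2$. The constant does not depend on $N$. As $Y$ lies in the fixed finite set $B$, expanding the power and averaging over $U$ gives (b) with error $O(1/L)$.

We next normalize the covariance. Conditional independence and centering show that the blocks are uncorrelated with each other and with $Y$. Within a block, $W_+$ and $W_-$ are uncorrelated by sign symmetry. The law of each is invariant under left and right multiplication by orthogonal matrices, so its entries are uncorrelated and have equal variances. By (5), these variances in block $a$ are $1\pm2E[U_a]/L$.

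Divide each matrix by the square root of the corresponding number. This gives (a), and changes the error in (b) by $O(1/L)$. The moments stay rational, since nonzero moments have even degree in each matrix. The rescaling is invertible and leaves $Y$ unchanged, so it preserves parts (a) and (b) of Theorem 4. Its factors lie in $[1/2,2]$, so it preserves part (c) with $\eta$ replaced by $2^{-k}\eta$. It remains to take $L$ to be a large enough constant. ∎

## 6 Applications.

### 6.1 The Multivariate Chebyshev Inequality.

For $M=0$, $\Gamma=I$ and $S=\{x:x_1\ge d\}$ with $d>0$, inequality (1) gives $Z^+\le1/(1+d^2)$. No fixed number of further moments allows a guaranteed improvement in polynomial time, unless $\mathrm P=\mathrm{NP}$.

**Corollary 1** *Fix $k\ge4$, a rational $d>0$, and $0<\epsilon<1/(2+2d^2)$. Let $S=\{x:x_1\ge d\}$, and consider rational $\tau\in\mathcal M(n,k,\mathbb R^n)$ with mean zero and identity covariance.*

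**(a)** *It is NP-hard to distinguish $Z^+(\tau,S)=0$ from $Z^+(\tau,S)\ge1/(1+d^2)-\epsilon$.*

**(b)** *There is a constant $\eta>0$ such that the following two cases are NP-hard to distinguish, even for $\tau$ in the interior of $\mathcal M(n,k,\mathbb R^n)$. In the first, $Z^+(\tau,S)\ge1/(1+d^2)-\epsilon$. In the second, every law whose moments are entrywise within $\eta$ of $\tau$ gives $S$ probability at most $\epsilon$.*

**Proof:** We construct two rational laws on $\mathbb R$ with mean zero, variance one, and the same first $k$ moments.

Let $\nu_d$ put mass $1/(1+d^2)$ at $d$ and the remaining mass at $-1/d$. It has mean zero and variance one. So does $\rho=(\nu_{d/2}+\nu_{d/3})/2$, which has four atoms, all smaller than $d$. Fix a rational $\lambda$ with $0<\lambda<\epsilon/2$.

For an integer $H$, let $\zeta=\zeta^+-\zeta^-$ be the signed measure on $\{-H,-2H,\dots,-(k+1)H\}$ whose moments of orders $0,\dots,k$ equal those of $(1-\lambda)(\nu_d-\rho)$. The moments of order at most two are zero. The Vandermonde system therefore shows that the weights of $\zeta$ are $O(H^{-3})$. Hence $\zeta^+$ and $\zeta^-$ have the same moments of order at most two, and these are $O(1/H)$. Let $\omega$ be the signed measure on three fixed atoms of $\rho$ that has these moments. Its weights are $O(1/H)$.

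For large $H$, the measures

$$\nu_0=\rho+\zeta^+-\omega,\qquad\nu_1=(1-\lambda)\nu_d+\lambda\rho+\zeta^--\omega$$

are rational probability laws with mean zero and variance one. Their difference annihilates all polynomials of degree at most $k$. Moreover,

$$\nu_0([d,\infty))=0,\qquad\nu_1([d,\infty))=\frac{1-\lambda}{1+d^2}.$$

Apply Theorems 4 and 5 with $r=1$, $A=\operatorname{supp}\nu_0$ and $B=A\cup\operatorname{supp}\nu_1$. This proves (a).

For (b) we use the PCP theorem [1]: for some $\gamma>0$, it is NP-hard to distinguish satisfiable 3CNF formulas from those in which every assignment falsifies at least a fraction $\gamma$ of the clauses. Apply Theorem 4(c), with its $\epsilon$ smaller than both the present $\epsilon$ and $\operatorname{dist}(A,[d,\infty))$. Call the resulting tolerance $2\eta$.

Replace $\tau$ by $(1-\lambda')\tau+\lambda'\tau_G$, where $\tau_G$ is the standard Gaussian moment vector and $\lambda'>0$ is rational. The vector $\tau_G$ is interior, since no nonzero nonnegative polynomial has Gaussian expectation zero. So the mixture is interior. It still has mean zero and identity covariance.

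The entries of $\tau$ and $\tau_G$ are bounded independently of $n$. A small enough constant $\lambda'<\epsilon/2$ therefore changes each entry by at most $\eta$, and this gives the second case. In the satisfiable case, mixing with the Gaussian law loses at most $\lambda'$ in probability, and this gives the first. ∎

Taking $d$ small shows that, for $k\ge4$, the tight bound is NP-hard to approximate within any fixed additive error below $1/2$. The constant answer $1/2$ achieves error $1/2$.

### 6.2 Moments That Are Nearly Normal in Every Direction.

**Corollary 2** *Fix $k\ge4$ and $\delta>0$, and let $\sigma$ be the moment vector of the standard Gaussian law on $\mathbb R^r$. For $T$ and $\epsilon$ as in Theorem 3, that theorem holds even if $\tau$ has mean zero and identity covariance and satisfies*

$$|E\langle\theta,X\rangle^j-\gamma_j|\le\delta\qquad\text{for all unit vectors $\theta$ and all $j\le k$.}$$

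**Proof:** The vector $\sigma$ is rational and interior, and $(Y,G)$ has standard Gaussian moments up to order $k$. Apply Theorem 5. ∎

For example, take $k=4$, $r=1$ and $T=[0,\infty)$. The law with masses $1/6,2/3,1/6$ at $-\sqrt3,0,\sqrt3$ has normal moments up to order four, so $z^+\ge5/6$. Translating it slightly to the left, and restoring the moments by mixing as in Lemma 1, shows that $z^-\le1/6$. It is therefore NP-hard, on these nearly Gaussian inputs, to distinguish a tight upper bound on $P(X_1\ge0)$ of at most $1/6+\epsilon$ from one of at least $5/6-\epsilon$.

### 6.3 Nonnegative Vectors with Known Mean and Covariance.

**Corollary 3** *Fix rationals $d>v>0$, and let $S=\{x\in\mathbb R^n_+:x_1\ge1+d\}$. For rational $\tau\in\mathcal M(n,2,\mathbb R^n_+)$ with $E X_1=1$ and $\operatorname{Var}X_1=v$, it is NP-hard to distinguish $Z^+(\tau,S)=0$ from $Z^+(\tau,S)=v/(v+d^2)$.*

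**Proof:** There is a rational law with mean $1$ and variance $v$ on $A=\{0,1+v\}$. There is another on $\{1-v/d,\ 1+d\}$, and it gives $1+d$ mass $v/(v+d^2)$. Apply Theorem 4 with $B$ the union of the two supports. By (1), the value $v/(v+d^2)$ cannot be exceeded. ∎

## 7 Concluding Remarks.

For fixed $k$, admissible product domains, and events on a fixed number of coordinates, we have obtained a dichotomy. Either the remaining coordinates do not affect the tight bounds, or it is NP-hard to detect even the largest effect they can have. In the second case, under the assumptions of Theorem 3, the marginal bound is the best guarantee available in polynomial time unless $\mathrm P=\mathrm{NP}$. On $\mathbb R^n$ the transition occurs at the fourth moment, and it occurs arbitrarily close to the Gaussian.

Two limits of the results deserve mention. First, Theorem 3 and Corollary 2 assume that the moments are given exactly. For approximate moments we proved the support statement of Theorem 4(c) and deduced Corollary 1(b), but we did not prove the full gap for every marginal vector and event. Second, we have not determined how fast $\delta$ may decrease with $n$ before the problem becomes tractable.
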